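# The approximation threshold of transformed affine matrix rank minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformed affine matrix rank minimization replaces the rank of a matrix by the nonconvex function $P_a(X)=\sum_i a\sigma_i(X)/(a\sigma_i(X)+1)$. In this paper, we determine how well this problem can be approximated in polynomial time, when the output is compared with the feasible matrices of spectral norm at most one. Nuclear-norm minimization achieves the factor $1+a$. We prove that, for every $a>0$, achieving any smaller factor is NP-hard. This holds already for matrix completion, with no restriction on the rank, symmetry or entries of the output. Moreover, the regularization problem has the same threshold when its parameter $\lambda$ is part of the input. Lastly, the result extends to every nondecreasing concave penalty $\varphi$ with $\varphi(0)=0<\varphi(1)$, whose threshold is $\varphi'(0+)/\varphi(1)$.

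## 1 Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and a vector $b$, affine matrix rank minimization asks for a matrix of least rank satisfying $\mathcal A(X)=b$. Its best known special case is matrix completion, where the constraints prescribe some entries of $X$. The standard convex substitute [6, 12] is

$$(\mathrm{NAMRM})\qquad \min_X\ \|X\|_*\quad \text{s.t.}\quad \mathcal A(X)=b.$$

Cui, Peng and Li [1] use instead the fraction function $\rho_a(t)=a|t|/(a|t|+1)$, with $a>0$. Writing $P_a(X)=\sum_i\rho_a(\sigma_i(X))$, they study the transformed problem and its regularization version:

$$(\mathrm{TrAMRM})\qquad \min_X\ P_a(X)\quad \text{s.t.}\quad \mathcal A(X)=b,$$

$$(\mathrm{RTrAMRM})\qquad \min_X\ \mathcal T_\lambda(X),\qquad \mathcal T_\lambda(X)=\|\mathcal A(X)-b\|_2^2+\lambda P_a(X).$$

They state without proof that (TrAMRM) is NP-hard, and they apply a DC (difference of convex functions) algorithm with the moderate value $a=1.2$. Now $P_a/a$ tends to the nuclear norm as $a\to0$, and $P_a$ tends to the rank as $a\to\infty$. This raises a quantitative question: *exactly how much does a given value of $a$ cost in approximability?*

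Rescaling the data changes $a$, so a scale must be fixed. We say that an algorithm has **ratio $c$** if, on every feasible rational instance, it returns a feasible $\hat X$ such that

$$P_a(\hat X)\le c\,P_a(X)\quad\text{for every feasible }X\text{ of spectral norm at most }1.\tag{1}$$

The output itself need not be bounded. We prove that, unless P = NP, the infimum of the ratios of polynomial-time algorithms is exactly $1+a$, which is the ratio of (NAMRM). This is a worst-case statement. The hard instances are completion problems with a solution that is an orthogonal projection, whose rank is a large constant depending on $a$ and $c$.

The closest earlier results concern the rank itself. Peeters [10] proved that rank-three completion is NP-hard, using the kind of instance that we also use: ones on the diagonal and zeros on the edges of a graph. Hardt, Meka, Raghavendra and Weitz [8] allowed a larger output rank and small errors, for outputs with bounded entries and under a conjecture on graph colouring. Chawin and Haviv [4] obtained NP-hardness results of this type for outputs that are positive semidefinite or have bounded entries. For vectors, strong NP-hardness with concave penalties is proved in [5].

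These results do not give the threshold for $P_a$, for two reasons. A huge singular value costs at most one unit of $P_a$, so unbounded outputs must be handled. Also, a sharp constant requires tolerating errors whose nuclear norm is almost that of the solution. Theorem 3 does both. Its graph is modelled on long-code reductions for colouring (see, e.g., [13]), with vectors in place of colours. The use of matrix scaling to obtain rank bounds from a zero pattern comes from Barak, Dvir, Wigderson and Yehudayoff [3].

Section 2 contains the notation and two estimates on a finite gadget. Section 3 establishes the threshold for (TrAMRM). Section 4 treats (RTrAMRM) and the DC algorithm, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Some notions

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The length of a vector $u$ is $|u|$. For a symmetric matrix $Z$ we write $|Z|=(Z^2)^{1/2}$. Finite sets carry the uniform probability.

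A *kernel* on a finite set $W$ is a function $Y$ on $W\times W$. Its norms are those of the operator $(Yf)(\alpha)=\mathbb E_\beta Y(\alpha,\beta)f(\beta)$ on $L^2(W)$. Thus $\|Y\|_F^2=\mathbb E|Y|^2$.

A function $u$ from $W$ to a Euclidean space corresponds to the operator $(Ux)(\alpha)=\langle u(\alpha),x\rangle$. We have $\mathbb E|u|^2=\|U\|_F^2$ and $\mathbb E\,uu^\top=U^*U$. We write $Y=\langle u,u'\rangle$ if $Y(\alpha,\beta)=\langle u(\alpha),u'(\beta)\rangle$. By the SVD, every real kernel has such a factorization with

$$\mathbb E|u|^2=\mathbb E|u'|^2=\|Y\|_*,\qquad \|\mathbb E\,uu^\top\|=\|\mathbb E\,u'u'^\top\|=\|Y\|.\tag{2}$$

A *label cover instance* consists of a biregular bipartite graph with left vertex set $V$, a left alphabet $[q]$, a right alphabet $\Sigma$, and a map $\pi_{vw}:[q]\to\Sigma$ for each edge. Its *value* is the largest fraction of edges on which a labelling $\ell$ satisfies $\pi_{vw}(\ell(v))=\ell(w)$.

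A random *triple* $e=(w,v,v')$ consists of a uniform right vertex $w$ and two independent uniform neighbours $v,v'$. Put

$$R_e=\{(\ell,\ell')\in[q]^2:\ \pi_{vw}(\ell)=\pi_{v'w}(\ell')\}.$$

If $p_v,p'_v$ are nonnegative vectors on $[q]$ with sums at most one, then

$$\mathbb E_e\sum_{(\ell,\ell')\in R_e}p_v(\ell)\,p'_{v'}(\ell')\le\text{value}.\tag{3}$$

To see this, draw the label of $v$ from $p_v$. Label $w$ by choosing a neighbour $v'$, drawing from $p'_{v'}$ and applying $\pi_{v'w}$.

### 2.2 Some useful results

**Lemma 1** (see [2, 7, 11]). *There is $c_*>0$ such that, for every fixed $t\ge1$ and $q=7^t$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $q^{-c_*}$. The instances have left degree $3^t$ and right degree $5^t$.*

In particular, each $v$ occurs in a given position of at most $q^2$ triples.

**Lemma 2** (Bonami's inequality, see [9]). *If $Z$ is a polynomial of degree at most two in independent uniform signs, with coefficients in a Euclidean space, then $(\mathbb E|Z|^p)^{1/p}\le(p-1)(\mathbb E|Z|^2)^{1/2}$ for $p\ge2$.*

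The vector case follows from the scalar case by Minkowski's inequality.

**Definition 1.** Let $q\ge3$ and $h=2^q$. Take the $3h\times q$ matrix whose rows are the $h$ vectors of $\{\pm1\}^q$ followed by $2h$ zero rows. Let $\Gamma$ be its orbit under permutations and sign changes of the rows. For a power of two $\nu$, put

$$W=\Gamma^\nu,\qquad r=3h\nu.$$

We view $\alpha\in W$ as an $r\times q$ matrix with blocks $\alpha^1,\dots,\alpha^\nu$ and columns $\alpha_1,\dots,\alpha_q$.

By construction,

$$|\alpha_\ell|^2=r/3,\qquad \mathbb E\,\alpha_\ell\alpha_j^\top=\tfrac13\delta_{\ell j}\,\mathrm{Id}.\tag{4}$$

**Definition 2.** Let $I=\{i,i'\}$ range over the pairs of row indices that lie in different blocks, and put $\chi_I(\alpha_\ell)=3\alpha_{i\ell}\alpha_{i'\ell}$. For each $\ell$ these functions are orthonormal. For a vector function $u$ on $W$, define

$$\Phi_{\ell,I}(u)=\mathbb E[uu^\top\chi_I(\alpha_\ell)],\qquad p_\ell(u)=\Big(\sum_I\|\Phi_{\ell,I}(u)\|_F^2\Big)^{1/2}.$$

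For $R\subseteq[q]^2$ and real kernels $Y,Y'$, define

$$Q_R(Y,Y')=\sum_{(\ell,\ell')\in R}\sum_I\mathbb E\big[Y(\alpha,\beta)Y'(\alpha,\beta)\chi_I(\alpha_\ell)\chi_I(\beta_{\ell'})\big].$$

The first estimate shows that $Q_R$ controls every boundedly factorized kernel that vanishes on orthogonal pairs.

**Theorem 1.** *Fix $q$, a nonempty $R\subseteq[q]^2$ and $B>0$. Let $Y=\langle u,u'\rangle$ with $|u|,|u'|\le B$. Suppose that $Y(\alpha,\beta)=0$ whenever $\langle\alpha_\ell,\beta_{\ell'}\rangle=0$ for all $(\ell,\ell')\in R$. Then*

$$r\|Y\|_F^2\le2Q_R(Y,Y)+o(1),$$

*where $o(1)\to0$ as $\nu\to\infty$, uniformly in $Y$.*

**proof.** Constants in this proof may depend on $q,R,B$. For $x,y\in\Gamma$, let $\xi(x,y)=(\langle x_\ell,y_{\ell'}\rangle)_{(\ell,\ell')\in R}$. If one argument is fixed and the other is uniform, the law of $\xi$ does not depend on the fixed argument, because $\Gamma$ is an orbit. This law is symmetric and has covariance $\frac h3\mathrm{Id}$.

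The values of $\xi$ therefore generate a lattice $\Lambda$ of full rank. For $\theta$ in the torus $\mathbb R^R/2\pi\Lambda^*$, write

$$\mathcal K_\theta(x,y)=e^{\mathrm i\langle\theta,\xi(x,y)\rangle}=\kappa(\theta)+\mathcal N_\theta(x,y),\qquad \kappa(\theta)=\mathbb E\,\mathcal K_\theta.$$

The kernel $\mathcal N_\theta$ has mean zero in each argument. Hence $\|\mathcal K_\theta\|=\max(|\kappa(\theta)|,\|\mathcal N_\theta\|)$.

We claim that $\|\mathcal K_\theta\|<1$ for $\theta\ne0$. Since $\|\mathcal K_\theta\|_F=1$, norm one would force $\mathcal K_\theta(x,y)=f(x)g(y)$. For any $x,x'\in\Gamma$, some $y\in\Gamma$ has its nonzero rows disjoint from theirs. Then $\mathcal K_\theta(x,y)=\mathcal K_\theta(x',y)=1$. So $f$ is constant, and likewise $g$. Thus $\mathcal K_\theta\equiv1$ and $\theta=0$, proving the claim.

Near zero, $\kappa$ is positive and even, and

$$\|\mathcal K_\theta\|=\kappa(\theta)=1-\tfrac h6|\theta|^2+O(|\theta|^4),\qquad \mathcal N_\theta=\mathrm i\langle\theta,\xi\rangle+O(|\theta|^2).$$

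Put $\xi_i=\xi(\alpha^i,\beta^i)$ and $\omega=\Pr[\sum_i\xi_i=0]=\int\kappa^\nu d\theta$, where $d\theta$ is the Haar probability. Fourier inversion gives

$$\frac1\omega\mathbf 1\Big[\sum_i\xi_i=0\Big]=\sum_{S\subseteq[\nu]}\psi_S,\qquad \psi_S=\frac1\omega\int\kappa^{\nu-|S|}\prod_{i\in S}\mathcal N_\theta(\alpha^i,\beta^i)\,d\theta.\tag{5}$$

We apply Laplace's method. By the claim, the complement of a small ball about zero contributes exponentially little, and $\omega\asymp\nu^{-|R|/2}$. On this ball, for fixed $j$, the measure $\omega^{-1}\kappa^{\nu-j}d\theta$ is even. Its $p$-th absolute moment is $O(\nu^{-p/2})$, and its second moment matrix is $\frac9r\mathrm{Id}+o(1/\nu)$. Consequently $\psi_\emptyset=1$ and, uniformly,

$$|\psi_{\{i\}}|=O(1/\nu),\qquad \psi_{\{i,j\}}=-\frac9r\langle\xi_i,\xi_j\rangle+o(1/\nu).$$

For all $|S|\ge3$,

$$\|\psi_S\|\le\frac1\omega\int\|\mathcal K_\theta\|^{\nu-3}\|\mathcal N_\theta\|^3d\theta=O(\nu^{-3/2}).$$

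Let $L_S\subset L^2(W)$ consist of the functions that depend only on the blocks in $S$ and have mean zero in each of them. These spaces are mutually orthogonal. The operator $\psi_S$ maps $L_S$ to itself and vanishes on $L_S^\perp$. The same holds for the kernel $\langle\xi_i,\xi_j\rangle$ with $S=\{i,j\}$. A sum of such operators over distinct sets $S$ has norm equal to the largest of their norms. Hence (5) equals

$$1+\sum_i\psi_{\{i\}}-\frac1r\sum_{(\ell,\ell')\in R}\sum_I\chi_I(\alpha_\ell)\chi_I(\beta_{\ell'})+\Xi,\qquad \|\Xi\|=o(1/\nu).$$

Multiply by $Y^2$ and take expectations. The result is zero by hypothesis. Since $Y^2=\langle u\otimes u,u'\otimes u'\rangle$, we have $|\mathbb E\,Y^2\Xi|\le B^4\|\Xi\|$. The variables $\psi_{\{i\}}$ are independent, centred and $O(1/\nu)$. Their sum is bounded, and by Hoeffding's inequality it is below $-1/2$ with exponentially small probability. Therefore

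$$0\ge\tfrac12\mathbb EY^2-\tfrac1rQ_R(Y,Y)-o(1/\nu).$$

Multiplying by $2r$ gives the assertion. $\square$

The second estimate turns the numbers $p_\ell(u)$ into a distribution on labels, with only a logarithmic loss. Put $\gamma=\ln^2q$. Call $u$ *admissible* if $|u|\le q^2$ everywhere and $\|\mathbb E\,uu^\top\|\le r^{-1/3}$.

**Theorem 2.** *If $q$ is large enough, and $\nu$ is large enough in terms of $q$, then every admissible $u$ satisfies*

$$\sum_{\ell=1}^qp_\ell(u)\le\gamma\,\mathbb E|u|^2+2/q.$$

**proof.** The labels with $p_\ell<q^{-2}$ contribute at most $1/q$, and we omit them below. For the others, define symmetric matrices

$$Z_\ell=p_\ell^{-1}\sum_I\chi_I(\alpha_\ell)\Phi_{\ell,I}.$$

Since $p_\ell=\mathbb E[u^\top Z_\ell u]$, we have

$$\sum_\ell p_\ell\le\mathbb E\Big[|u|^2\Big\|\sum_\ell|Z_\ell|\Big\|\Big].\tag{6}$$

The matrix $\sum_\ell|Z_\ell|$ has the same norm as the block matrix $(|Z_\ell|^{1/2}|Z_j|^{1/2})_{\ell,j}$. The squared norm of a block is the largest eigenvalue of $|Z_\ell||Z_j|$, which is at most $\|Z_\ell Z_j\|$. Thus

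$$\Big\|\sum_\ell|Z_\ell|\Big\|\le Z_{\max}+\sum_{\ell\ne j}\|Z_\ell Z_j\|_F^{1/2},\qquad Z_{\max}=\max_\ell\|Z_\ell\|_F.\tag{7}$$

Let $\mathbb E'$ denote expectation conditional on the set of nonzero rows of $\alpha$. Under this conditioning, the nonzero entries of $\alpha_\ell$ are independent uniform signs. Hence $\mathbb E'Z_\ell^2\preceq9p_\ell^{-2}\sum_I\Phi_{\ell,I}^2$. For a unit vector $x$, Bessel's inequality gives

$$\sum_I|\Phi_{\ell,I}x|^2\le\mathbb E\big[|u|^2\langle u,x\rangle^2\big]\le q^4r^{-1/3}.$$

Together with Lemma 2, this yields

$$\operatorname{tr}\mathbb E'Z_\ell^2\le9,\qquad \|\mathbb E'Z_\ell^2\|\le9q^8r^{-1/3},\qquad (\mathbb E'\|Z_\ell\|_F^p)^{1/p}\le3(p-1).\tag{8}$$

Taking $p=\gamma/6$, we obtain

$$\mathbb E\big[Z_{\max}\mathbf 1_{Z_{\max}>\gamma}\big]\le\gamma^{1-p}q(3p)^p=\gamma q\,2^{-\gamma/6}.\tag{9}$$

Now let $\ell\ne j$. On the nonzero rows, $\alpha_j$ is the entrywise product of $\alpha_\ell$ with a sign vector $\eta$. Conditionally, $\eta$ is independent of $\alpha_\ell$, and its blocks are independent uniform sign vectors of length $h$ with sum zero.

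Within a block, a product of an odd number of distinct entries of $\eta$ has mean zero. Products of two and four distinct entries have means $-1/(h-1)$ and $3/((h-1)(h-3))$. Hence every product of one to four distinct entries of $\eta$ has mean at most $1/(h-1)$ in absolute value.

The matrices $Z_\ell^2$ and $Z_j^2$ are polynomials of degree at most four in the signs of $\alpha_\ell$ and $\alpha_j$, respectively. Expand them in multilinear monomials. Only equal monomials correlate, so Cauchy–Schwarz, Parseval and (8) give

$$
\begin{aligned}
\mathbb E'\|Z_\ell Z_j\|_F^2
&\le\operatorname{tr}(\mathbb E'Z_\ell^2\,\mathbb E'Z_j^2)+\frac{(\mathbb E'\|Z_\ell\|_F^4\,\mathbb E'\|Z_j\|_F^4)^{1/2}}{h-1}\\
&\le81q^8r^{-1/3}+\frac{9^4}{h-1}.
\end{aligned}
$$

For large $\nu$ this is at most $10^4\,2^{-q}$. By (7) and (9), the right side of (6) is then at most

$$\gamma\,\mathbb E|u|^2+q^4\big(\gamma q\,2^{-\gamma/6}+10q^22^{-q/4}\big).$$

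The last term is below $1/q$ for large $q$. $\square$

## 3 The approximation threshold of the problem (TrAMRM)

In this section, we first prove a hardness result that involves no penalty function, and then deduce the threshold.

**Definition 3.** A real $N\times N$ matrix $X$ *fits* a graph on $N$ vertices if its diagonal entries are $1$ and $X_{xx'}=X_{x'x}=0$ for every edge $xx'$.

The identity matrix fits every graph. The next theorem says that improving on it is hard, even when a fitting matrix of constant rank exists.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and every integer $K\ge1$, there is an integer $r$ such that it is NP-hard to distinguish the following cases for a graph $G$ on $N$ vertices:*

1. *$\frac NrX_0$ fits $G$ for some orthogonal projection $X_0$ of rank $r$;*
2. *every real matrix $X$ that fits $G$ satisfies $\sum_{j>Kr}\sigma_j(X)>(1-\varepsilon)N$.*

Given an instance from Lemma 1, let $G$ have vertex set $V\times W$. Join $(v,\alpha)$ and $(v',\beta)$ in either of the following situations:

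- for some triple $e=(w,v,v')$, we have $\langle\alpha_\ell,\beta_{\ell'}\rangle=0$ for all $(\ell,\ell')\in R_e$;
- $v=v'$ and $\langle\alpha_\ell,\beta_\ell\rangle=0$ for all $\ell$.

There are no loops, since $R_e$ contains the diagonal when $v=v'$. For a matrix $X$ indexed by $V\times W$ and a triple $e=(w,v,v')$, let $X_e$ be the kernel $(\alpha,\beta)\mapsto X_{(v,\alpha),(v',\beta)}$.

A fitting matrix may have entries of wildly different sizes. The following lemma removes this difficulty while preserving the zeros.

**Lemma 3.** *Let $X=L+E$ fit $G$, where $\operatorname{rank}L\le Kr$ and $\|E\|_*\le(1-\varepsilon)N$. There are diagonal matrices $D,D'$ with diagonal entries in $(0,1]$ such that*

$$\tilde X=DXD',\qquad \mu_e=r\|\tilde X_e\|_F^2,\qquad Y_e=\tilde X_e/\sqrt{1+\mu_e}$$

*have the following properties.*

1. *$\mathbb E_{e,\beta}[rY_e(\alpha,\beta)^2\mid v]\le1$ for every row $(v,\alpha)$, and likewise for every column.*
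2. *$\bar\mu:=\mathbb E_e[r\|Y_e\|_F^2]\ge c_0$, where $c_0>0$ depends only on $\varepsilon$ and $K$.*

**proof.** Write $D=\operatorname{Diag}(e^{-y/2})$ and $D'=\operatorname{Diag}(e^{-z/2})$. Choose $y,z\ge0$ to minimize

$$\mathbb E_e\ln(1+\mu_e)+\mathbb E_xy_x+\mathbb E_xz_x.$$

This function is continuous and coercive, so a minimizer exists. Its derivative in $y_{(v,\alpha)}$ is

$$N^{-1}\big(1-\mathbb E_{e,\beta}[rY_e(\alpha,\beta)^2\mid v]\big),$$

and similarly for $z$. This proves property 1, with equality at every row or column that is actually scaled. Hence the fractions of scaled rows and of scaled columns are each at most $\bar\mu$. In particular, $\mathbb E_x\tilde X_{xx}\ge1-2\bar\mu$.

Since $\|DED'\|_*\le\|E\|_*$, the SVD gives

$$(DED')_{xx'}=\langle f(x),f'(x')\rangle,\qquad \mathbb E|f|^2=\mathbb E|f'|^2\le1-\varepsilon.\tag{10}$$

Each $\alpha\in W$ has $s=r/3$ nonzero rows, and $s$ is a power of two. Multiply these rows, in order, by the entries of a row of the Sylvester–Hadamard matrix of order $s$. This free group action partitions $W$ into classes of size $s$. Distinct members $\alpha,\beta$ of a class satisfy $\langle\alpha_\ell,\beta_\ell\rangle=0$ for all $\ell$. So $\{v\}\times\mathcal C$ is a clique of $G$ for every class $\mathcal C$.

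Let $J=\lceil24K/\varepsilon^2\rceil$. Choose a uniform $w$, independent uniform neighbours $v_1,\dots,v_J$, and independent uniform classes $\mathcal C_1,\dots,\mathcal C_J$. Let $S$ be the $Js\times Js$ matrix obtained from $\tilde X$ by taking the rows and columns in the sets $\{v_i\}\times\mathcal C_i$, with repetition. Put

$$\Delta=\frac1{Js}\sum_x\Big(\tilde X_{xx}-\frac{|f(x)|^2+|f'(x)|^2}2\Big),$$

where $x$ runs over the chosen indices. Then $\Delta\le1$ and $\mathbb E\Delta\ge\varepsilon-2\bar\mu$.

The largest $Kr$ singular values of $S$ sum to at most $\sqrt{Kr}\,\|S\|_F$. The others sum to at most the nuclear norm of the corresponding part of $DED'$, which is at most $\frac12\sum_x(|f(x)|^2+|f'(x)|^2)$. Since $\operatorname{tr}S\le\|S\|_*$, we get

$$Js\,\Delta\le\sqrt{Kr}\,\|S\|_F.$$

Recall that $\bar\mu=\mathbb E[\mu_e/(1+\mu_e)]$. By Markov's inequality, outside an event of probability at most $J^3\bar\mu$ we have $\mu_{(w,v_i,v_j)}\le1/J$ for all $i\ne j$. The diagonal blocks of $S$ are diagonal matrices with entries in $(0,1]$. So, outside that event, averaging over the classes gives

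$$\mathbb E\|S\|_F^2\le Js+\frac{J^2s^2}{Jr}\le2Js.$$

It follows that

$$\varepsilon-2\bar\mu\le J^3\bar\mu+\sqrt{6K/J}\le J^3\bar\mu+\varepsilon/2.$$

Property 2 holds with $c_0=\varepsilon/(2J^3+4)$. $\square$

**proof. [of Theorem 3]** We will choose $q$ large in terms of $\varepsilon$ and $K$, and then $\nu$ large in terms of these. The graph $G$ is therefore computable in polynomial time.

Suppose that a labelling $\ell$ satisfies all constraints. Assign to $(v,\alpha)$ the unit vector $\sqrt{3/r}\,\alpha_{\ell(v)}\in\mathbb R^r$. Adjacent vertices receive orthogonal vectors, so the Gram matrix fits $G$. By (4), the outer products of these vectors sum to $\frac Nr\mathrm{Id}$. The Gram matrix is thus $N/r$ times an orthogonal projection of rank $r$, and case 1 holds.

Now suppose that the value is at most $q^{-c_*}$ and that case 2 fails. Truncating the SVD gives a decomposition $X=L+E$ to which Lemma 3 applies. We derive a contradiction in four steps. Put

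$$C_0=4/c_0,\qquad C_1=K+2C_0,\qquad T=\gamma^3.$$

*Step 1: factors that depend on one vertex only.* Let $F_v,F'_v$ be the operators corresponding to the functions $f(v,\cdot),f'(v,\cdot)$ in (10). Then $\tilde X_e=(DLD')_e+F_vF_{v'}'^*$.

Discard the triples with $\|F_v\|_F^2>C_0$ or $\|F'_{v'}\|_F^2>C_0$. They have probability at most $c_0/2$. Since $r\|Y_e\|_F^2\le1$, the retained triples contribute at least $c_0/2$ to $\bar\mu$.

For $v$ with $\|F_v\|_F^2\le C_0$, let $\Pi_v$ be the orthogonal projection of $L^2(W)$ onto the span of

- the columns of $DLD'$ restricted to $\{v\}\times W$, and
- the left singular functions of $F_v$ with singular value above $r^{-1/2}$.

Its rank is at most $(K+C_0)r$. The two blocks of the operator

$$U_v=\big(r^{-1/2}\Pi_v,\ \ (\mathrm{Id}-\Pi_v)F_v\big)$$

have orthogonal ranges, and

$$\|U_v\|\le r^{-1/2},\qquad \|U_v\|_F^2\le C_1.\tag{11}$$

Define $\Pi'_{v'}$ and $U'_{v'}$ in the same way from the rows of $DLD'$ and from $F'_{v'}$. Let $u_v,u'_{v'}$ be the vector functions corresponding to $U_v,U'_{v'}$. Since $(DLD')_e=\Pi_v(DLD')_e\Pi'_{v'}$, block multiplication gives

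$$\tilde X_e=U_v\begin{pmatrix}r\tilde X_e&\sqrt r\,F_v\\ \sqrt r\,F_{v'}'^*&\mathrm{Id}\end{pmatrix}U_{v'}'^*.$$

Divide by $\sqrt{1+\mu_e}$ and separate the lower right block. For each retained triple we obtain

$$Y_e=U_v(C+H)U_{v'}'^*,\qquad \|C\|\le1,\qquad \|H\|_F^2\le(1+2C_0)r\le C_1r.\tag{12}$$

Hölder's inequality and (11) give $\|Y_e\|_*\le2C_1$. Also $\|Y_e\|\le\|Y_e\|_F\le r^{-1/2}$.

*Step 2: splitting off the large singular values.* Write $H=H_1+H_2$, where $H_2$ collects the singular values above $T$. Then $\|H_1\|\le T$ and $\|H_2\|_*\le C_1r/T$. Put

$$Y^{(1)}=U_v(C+H_1)U_{v'}'^*,\qquad Y^{(2)}=U_vH_2U_{v'}'^*,\qquad Y^{(3)}=2Y_e-Y^{(2)}.$$

Pointwise,

$$Y_e=Y^{(1)}+Y^{(2)},\qquad Y_e^2=(Y^{(1)})^2+Y^{(2)}Y^{(3)}.\tag{13}$$

By (11) and (12), $\|Y^{(2)}\|_*\le C_1/T$ and $\|Y^{(3)}\|_*\le5C_1$. Both kernels have operator norm $O(r^{-1/2})$.

Factor $T^{1/2}Y^{(2)}=\langle u_2,u_2'\rangle$ and $T^{-1/2}Y^{(3)}=\langle u_3,u_3'\rangle$ as in (2). Set $u_e=u_2\oplus u_3$ and $u'_e=u'_2\oplus u'_3$. For large $\nu$,

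$$\mathbb E|u_e|^2\le6C_1T^{-1/2},\qquad \|\mathbb E\,u_eu_e^\top\|\le r^{-1/3},\tag{14}$$

and the same holds for $u'_e$.

*Step 3: trimming.* Call a row $(v,\alpha)$ bad if $|u_v(\alpha)|>q^2$, or if $|u_e(\alpha)|>q^2$ for one of the at most $q^2$ retained triples $(w,v,v')$. Define bad columns in the same way. By Markov's inequality, the fractions of bad rows and of bad columns are each at most $6C_1(q^2+1)q^{-4}$.

Set all our kernels and vector functions to zero on the bad rows and columns, and keep their names. The zeros of $Y_e$, the factorizations, and (11), (13), (14) are preserved. All of $u_v,u'_{v'},u_e,u'_e$ are now admissible, and $u_v,u'_{v'}$ still depend on one vertex only. By property 1 of Lemma 3, the loss in $\bar\mu$ is at most the sum of the two fractions. So, for large $q$,

$$\mathbb E_e\big[r\|Y_e\|_F^2\,\mathbf 1_{e\text{ retained}}\big]\ge c_0/4.\tag{15}$$

*Step 4: decoding.* By (13), $Y_e$ is an inner product of vector functions bounded by $(T+2)q^2$. This bound does not depend on $\nu$, so Theorem 1 gives

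$$r\|Y_e\|_F^2\le2Q_{R_e}(Y^{(1)},Y^{(1)})+2Q_{R_e}(Y^{(2)},Y^{(3)})+o(1).\tag{16}$$

The error is uniform in $e$, because there are finitely many possible sets $R_e$.

Put $\hat C=C+H_1$, so that $\|\hat C\|\le T+1$. By Cauchy–Schwarz,

$$
\begin{aligned}
Q_{R_e}(Y^{(1)},Y^{(1)})&=\sum_{(\ell,\ell')\in R_e}\sum_I\big\langle\Phi_{\ell,I}(u_v),\ \hat C\,\Phi_{\ell',I}(u'_{v'})\,\hat C^*\big\rangle\\
&\le(T+1)^2\sum_{(\ell,\ell')\in R_e}p_\ell(u_v)\,p_{\ell'}(u'_{v'}).
\end{aligned}
$$

Theorem 2 and (11) show that $\sum_\ell p_\ell(u_v)$ and $\sum_\ell p_\ell(u'_{v'})$ are at most $2\gamma C_1$. So (3) applies to these vectors after division by $2\gamma C_1$.

Next, $Y^{(2)}Y^{(3)}=\langle u_2u_3^\top,u'_2u_3'^\top\rangle$, and $\mathbb E[u_2u_3^\top\chi_I(\alpha_\ell)]$ is a block of $\Phi_{\ell,I}(u_e)$. Cauchy–Schwarz, Theorem 2 and (14) give

$$Q_{R_e}(Y^{(2)},Y^{(3)})\le\sum_\ell p_\ell(u_e)\sum_{\ell'}p_{\ell'}(u'_e)\le\big(6C_1\gamma^{-1/2}+2/q\big)^2.$$

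Average (16) over the triples, counting the discarded ones as zero. By (3) and (15),

$$\frac{c_0}4\le8C_1^2\gamma^2(\gamma^3+1)^2q^{-c_*}+2\big(6C_1\gamma^{-1/2}+2/q\big)^2+o(1).$$

The constants $c_0,C_1$ do not depend on $q$, and $\gamma=\ln^2q$. Taking first $q$ and then $\nu$ large gives a contradiction. Hence case 2 holds, and Lemma 1 finishes the proof. $\square$

We now return to penalties. Let $\varphi$ be nondecreasing and concave on $[0,\infty)$, with $\varphi(0)=0<\varphi(1)$. Put

$$P_\varphi(X)=\sum_i\varphi(\sigma_i(X)),\qquad c_\varphi=\frac1{\varphi(1)}\lim_{t\downarrow0}\frac{\varphi(t)}t\in[1,\infty],$$

and define the ratio of an algorithm as in (1), with $P_\varphi$ in place of $P_a$.

**Theorem 4.** *Every ratio $c>c_\varphi$ is achievable in polynomial time. Achieving any ratio $c<c_\varphi$ is NP-hard, even for matrix completion instances that have an orthogonal projection of a fixed rank $r=r(\varphi,c)$ as a completion.*

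**proof.** Suppose that $c_\varphi<\infty$. By concavity, $\varphi(t)\le c_\varphi\varphi(1)t$ for all $t\ge0$, and $\varphi(t)\ge\varphi(1)t$ on $[0,1]$. If $\hat X$ solves (NAMRM) and $X$ is feasible with $\|X\|\le1$, then

$$P_\varphi(\hat X)\le c_\varphi\varphi(1)\|\hat X\|_*\le c_\varphi\varphi(1)\|X\|_*\le c_\varphi P_\varphi(X).$$

The convex problem (NAMRM) can be solved to any fixed relative accuracy in polynomial time. This proves the first assertion.

Now let $c<c_\varphi$. Choose $K$ and $\varepsilon$ such that

$$c\,\varphi(1)<(1-2\varepsilon)K\varphi(1/K).$$

Given a graph from Theorem 3, prescribe $r/N$ on the diagonal and zero on the edges. Write $\tau(X)=\sum_{j>Kr}\sigma_j(X)$. Considering separately $\sigma_{Kr}(X)>1/K$ and $\sigma_{Kr}(X)\le1/K$, we find

$$P_\varphi(X)\ge K\varphi(1/K)\min\{r,\tau(X)\}.$$

In case 1, $X_0$ is a completion with $\|X_0\|=1$ and $P_\varphi(X_0)=r\varphi(1)$. An algorithm of ratio $c$ must therefore return a completion with $\tau<(1-2\varepsilon)r$. In case 2, every completion has $\tau>(1-\varepsilon)r$. Checking that the output is a completion and approximating its singular values distinguishes the two cases. $\square$

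**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For every $a>0$, the infimum of the ratios (1) of polynomial-time algorithms for (TrAMRM) is $1+a$. The same is true for its matrix completion case.*

**proof.** We have $\rho_a'(0+)=a$ and $\rho_a(1)=a/(1+a)$. $\square$

**Remark 1.** Multiplying the data by $B$ turns the hardness factor into $1+aB$. So, without a normalization, (TrAMRM) is NP-hard to approximate within any constant factor. Theorem 4 also gives the threshold $a/\ln(1+a)$ for the penalty $\ln(1+at)$, and NP-hardness of every constant ratio for $t^p$ with $0<p<1$.

## 4 The problem (RTrAMRM) and the DC algorithm

An algorithm for (RTrAMRM) has ratio $c$ if its output satisfies $\mathcal T_\lambda(\hat X)\le c\,\mathcal T_\lambda(X)$ for every $X$ with $\|X\|\le1$.

**Theorem 5.** *Fix $a>0$, and let the rational number $\lambda>0$ be part of the input. Every ratio above $1+a$ is achievable in polynomial time for (RTrAMRM). Achieving any ratio below $1+a$ is NP-hard, even for matrix completion.*

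**proof.** Let $g(X)=\|\mathcal A(X)-b\|_2^2+\lambda a\|X\|_*$. We have $\mathcal T_\lambda\le g$ everywhere, and $g(X)\le(1+a)\mathcal T_\lambda(X)$ when $\|X\|\le1$. A minimizer of the convex function $g$ therefore has ratio $1+a$, and approximate minimization proves the first assertion.

Suppose that an algorithm has ratio $c<1+a$. Fix $c'\in(c,1+a)$, and run the algorithm on the hard instances of Theorem 4 for the ratio $c'$. Overwrite the prescribed entries of its output $\hat X$ to obtain a completion $\bar X$. Then $\delta:=\|\bar X-\hat X\|_F=\|\mathcal A(\hat X)-b\|_2$.

The function $\rho_a$ is $a$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence, in case 1,

$$P_a(\bar X)\le P_a(\hat X)+a\sqrt N\delta\le\frac{\mathcal T_\lambda(\hat X)}\lambda+\frac{\lambda a^2N}4\le c\,P_a(X_0)+\frac{\lambda a^2N}4.$$

Take $\lambda=\lambda_0/N$ with a small rational constant $\lambda_0$. Then $P_a(\bar X)\le c'P_a(X_0)$, and finding such a completion is NP-hard by the proof of Theorem 4. $\square$

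**Remark 2.** Consider the DC decomposition $\mathcal T_\lambda=g-\lambda(a\|\cdot\|_*-P_a)$. It is the decomposition of [1] with the nuclear norm multiplied by $a$, a change that is needed for the second component to be convex when $a>1$. Started from zero, the DC algorithm takes a minimizer of $g$ as its first iterate. By Theorem 5, unless P = NP, no polynomial-time method has a better worst-case ratio than this first step.

## 5 Conclusions

Relative to matrices of spectral norm at most one, and unless P = NP, the problem (TrAMRM) has approximation threshold exactly $1+a$. So does (RTrAMRM) when $\lambda$ is part of the input. The nuclear norm attains this threshold, and the matching hardness holds for matrix completion with arbitrary real outputs.

These results do not conflict with the good behaviour of the fraction function on images or under restricted isometry conditions. They show that a better efficient guarantee needs some assumption on the instance. The rank in our construction is a very large constant that grows as the ratio approaches $1+a$. Whether one fixed rank suffices remains open.
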